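\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathbb{L}}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\hl}{\widehat{\boldsymbol{\lambda}}}
\newcommand{\ls}{\boldsymbol{\lambda}^{\star}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\mts}{\widehat{\boldsymbol{\theta}}^{\mathrm{MTS}}}
\newcommand{\hT}{\widehat{\mathbf{T}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hb}{\widehat{\mathbf{b}}}
\newcommand{\bz}{\mathbf{0}}
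\newcommand{\Dz}{\Delta^{\hat\theta}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\tz}{\tau_{\hat\theta}}

\title{Consistency of Multi-Target Shrinkage\\ from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Target Shrinkage (MTS) averages an unbiased estimator with several
targets, using weights obtained from an estimated quadratic program. Bartz,
H\"ohne and M\"uller proved, for a general parameter, that poor targets lose
their weight at an explicit rate, that the estimated weights are asymptotically
as good as the optimal ones, and that under a stronger assumption the two weight
vectors approach each other.

We derive all three statements, under the original assumptions, from a single
inequality given by the parallelogram law. The proof needs no preliminary rates
for the minimizers, no first-order optimality conditions and no eigenvalue
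bounds. It also sharpens the third statement and extends to the expected squared
error of the fully data-driven estimator.
\end{abstract}

\noindent\textbf{Keywords:} Shrinkage, Consistency, Quadratic Programming,
Excess Risk

\section{Introduction and Motivation}

An unbiased estimator can often be improved by moving it towards a biased but
more stable target, as has been known since \citet{Stein56}. How far to move
depends on unknown quantities. For covariance matrices, \citet{LW04} showed that
these can be estimated from the same data at no asymptotic cost.

\citet{BHM14} extended this approach to $K$ targets and an arbitrary parameter.
Their main result, Theorem~2 of that paper, gives (i) rates for the optimal
intensities $\ls$ and the estimated intensities $\hl$, (ii) asymptotic
optimality of $\hl$, and (iii) convergence of $\hl-\ls$ to zero. The difficulty
is that the errors of the targets may be of different orders of magnitude. At a
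poor target, the error in the estimated objective can exceed the entire error of
the unbiased estimator, so the usual appeal to uniform convergence is not
available.

The original proof handles this in four stages. It finds the rate of $\ls$, uses
it to find the rate of $\hl$, and uses both to prove (ii). For (iii) it starts a
new argument, modelled on \citet{Daniel73}, which combines the first-order
conditions of the two programs with an eigenvalue bound and the rates from (i).

In the following we start from a geometric observation instead. The MTS
estimators form a convex set in a Hilbert space. If two of them are both nearly
closest to the truth, they are near each other, because otherwise their midpoint
would beat the optimum. This inequality does all the work:
\begin{itemize}
\item For the pair $(\bl,\bz)$ it bounds \emph{every} admissible $\bl$ by its
own excess error. Hence the objective can be badly estimated only where the
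excess error is far larger still. This gives (ii).
\item The same bound, read at the two minimizers, is (i).
\item For the pair $(\hl,\ls)$ it gives (iii).
\end{itemize}

The ingredients are classical. The midpoint argument comes from the proof of the
Hilbert projection theorem, and it is a familiar way of bounding fluctuations by
excess risk in learning theory \citep{BJM06}. The rescaling by which we apply
assumption \eqref{G4}, and the comparison of the true and estimated objectives
at their minimizers, are taken from \citet{BHM14}. Controlling an estimated risk
in relative terms is standard in model selection and averaging
\citep{Li87,Hansen07}. The closest result of this kind is Theorem~3.1 of
\citet{LR16}, whose bound is small when the ratio of estimated to true risk is
uniformly close to one. That condition can fail here, since the optimal risk may
even be zero. Other work on several targets treats covariance matrices
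\citep{LA14,Tong18,RTO20,Oriol24} or means \citep{BFM24}. We know of no proof of
the general theorem other than the original one.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:mts} states
the results. Appendix~\ref{app:main} contains the complete proof of the theorem,
which invokes no result from the works above.

\section{Notation and asymptotic framework}\label{sec:notation}

\paragraph{Notation for MTS}
Let $\hth$ be an unbiased estimator of $\bth\in\R^q$, and let
$\hT^1,\dots,\hT^K$ be further estimators, the targets. All have finite second
moments, and their dependence is arbitrary. We write
$\Dz:=\E\|\hth-\bth\|^2$ for the expected squared error (ESE) of $\hth$. The
shrinkage intensities range over
\[
\Lambda:=\Big\{\bl\in\R^K_{\ge0}:\ \textstyle\sum_k\lambda_k\le1\Big\}.
\]

\paragraph{Asymptotic setting}
The model depends on an index $p\to\infty$, which we suppress, and $K$ is fixed.
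We write $f=\Theta(g)$ if $f=\mathcal O(g)$ and $g=\mathcal O(f)$. For random
quantities, the symbols $o$ and $\mathcal O$ may be read in probability
throughout, or almost surely throughout. Our inequalities hold for each
realization and so cover both readings. Hypotheses given in mean or mean square
imply those in probability.

\section{Multi-Target Shrinkage}\label{sec:mts}

The MTS estimator with intensities $\bl\in\Lambda$ is
$\mts(\bl):=\hth+\sum_k\lambda_k(\hT^k-\hth)$. Expanding the square gives its
ESE,
\begin{equation}\label{eq:ese}
\Delta(\bl):=\E\big\|\mts(\bl)-\bth\big\|^2=\Dz-2\,\bb\tp\bl+\bl\tp\bA\bl,
\end{equation}
where
\begin{equation}\label{eq:Ab}
A_{kl}:=\E\big\langle\hT^k-\hth,\hT^l-\hth\big\rangle,
\qquad
b_k:=\E\big\langle\hT^k-\hth,\bth-\hth\big\rangle .
\end{equation}
By unbiasedness,
$b_k=\sum_i\{\mathrm{Var}(\hat\theta_i)-\mathrm{Cov}(\widehat T^k_i,\hat\theta_i)\}$,
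which is the form used by \citet{BHM14}. Let $\ls$ be any minimizer of $\Delta$
on $\Lambda$.

To estimate $\ls$, put $\widehat A_{kl}:=\langle\hT^k-\hth,\hT^l-\hth\rangle$,
take an estimator $\hb$ of $\bb$, and let $\hl$ be any measurable minimizer on
$\Lambda$ of
\begin{equation}\label{eq:hese}
\hD(\bl):=\Dz-2\,\hb\tp\bl+\bl\tp\hA\bl .
\end{equation}
The unknown constant $\Dz$ has no effect on $\hl$.

\subsection{Consistency of the estimated intensities}

\begin{theorem}[consistency of MTS; \citealp{BHM14}, Theorem~2]\label{th:main}
Suppose that there are exponents $\tz,\tau_A^1,\dots,\tau_A^K$ such that, for
all $k,l$ and with $\cone=\R^K_{\ge0}$,
\begin{gather}
\Dz=\Theta\big(p^{\tz}\big),\tag{G1}\label{G1}\\
A_{kk}=\Theta\big(p^{\tau_A^k}\big),\qquad
b_k=\Theta\big(p^{\tz}\big),\tag{G2}\label{G2}\\
|\widehat A_{kl}-A_{kl}|=o\big(p^{(\tau_A^k+\tau_A^l)/2}\big),\qquad
|\hat b_k-b_k|=o\big(p^{\tz}\big),\tag{G3}\label{G3}\\
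\min_{\ba\in\cone,\ \alpha_k=1}\
\E\Big\|\sum_{j}\alpha_j(\hT^j-\hth)\Big\|^2
=\Theta\big(p^{\tau_A^k}\big).\tag{G4}\label{G4}
\end{gather}
Then
\begin{gather}
\lambda^\star_k,\ \hat\lambda_k=\mathcal O\big(p^{(\tz-\tau_A^k)/2}\big)
\quad\text{for all }k,\tag{i}\\
\frac{\Delta(\hl)-\Delta(\ls)}{\Dz}=o(1).\tag{ii}
\end{gather}
If \eqref{G4} holds with $\cone=\R^K$, then $\ls$ is unique for large $p$, and
\begin{equation}
\|\hl-\ls\|=o(1).\tag{iii}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Assumptions \eqref{G1} and \eqref{G2} fix the scales of the problem, and
\eqref{G3} asks each coefficient to be estimated accurately on its own scale.
Assumption \eqref{G4}, in which the expectation equals $\ba\tp\bA\ba$, prevents
the differences $\hT^k-\hth$ from cancelling. With $\cone=\R^K_{\ge0}$ it still
allows $\bA$ to be singular.

The proof gives slightly more than is stated. Parts (i) and (ii) do not use
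\eqref{G2}. Part (iii) comes out in the sharper form
\begin{equation}\label{eq:sharp}
\hat\lambda_k-\lambda_k^\star=o\big(p^{(\tz-\tau_A^k)/2}\big),
\end{equation}
which remains informative for targets whose intensities vanish by (i).

\subsection{Expected squared error of the data-driven estimator}

In part (ii), as in the original proof, $\Delta(\hl)$ is the quadratic function
\eqref{eq:ese} evaluated at the random point $\hl$. One may also ask about the
ESE of $\mts(\hl)$ itself, where intensities and targets come from the same
data. The following addition is not needed for Theorem~\ref{th:main}. It
parallels results of \citet{LW04} and \citet[Corollary~3.2]{LR16}.

\begin{corollary}[ESE of the data-driven estimator]\label{cor:ese}
Assume \eqref{G1}, \eqref{G2} and \eqref{G4} with $\cone=\R^K_{\ge0}$, and let
the bounds in \eqref{G3} hold for $\E|\widehat A_{kl}-A_{kl}|$ and
$\E|\hat b_k-b_k|$. Then
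\[
\E\big\|\mts(\hl)-\bth\big\|^2=\Delta(\ls)+o\big(\Dz\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\paragraph{Remark}
Parts (i) and (ii) themselves cannot be read in expectation, even when
\eqref{G3} holds in mean square. Take $K=q=1$ and $\theta=0$, let $\hat\theta$
be a uniform random sign, and put $\hat b=b=1$. Independently of $\hat\theta$,
let $\widehat T=0$ with probability $p^{-1/2}$ and $\widehat T=p$ otherwise.
Both $A/p^2$ and $\widehat A/p^2$ are bounded and tend to one in probability, so
the assumptions hold, in mean square, with $\tz=0$ and $\tau_A=2$. On the event
$\widehat T=0$ we have $\widehat A=1$ and $\hat\lambda=1$. Hence
$\E\hat\lambda\ge p^{-1/2}$ is not $\mathcal O(p^{-1})$, and
$\E\Delta(\hat\lambda)\ge p^{3/2}-p$ diverges.

\section{Discussion}

The three parts of the consistency theorem all express one fact: on the scale
proper to each target, distances between intensities are controlled by excess
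ESE. Because this holds on all of $\Lambda$, optimality can be proved without
first locating the minimizers, and their location then follows by substitution.

The proof applies verbatim to any closed convex subset of $\Lambda$ that
contains $\bz$. It therefore covers the additional weight constraints which
\citet[Section~4]{BHM14} suggest for the mean. Checking \eqref{G1}--\eqref{G4}
for sample means and covariances, the subject of their Theorems~3--6, is a
separate task which we have not revisited.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main} (consistency of MTS)}\label{app:main}

\begin{proof}
Put
\[
e(\bl):=\frac{\Delta(\bl)-\Delta(\ls)}{\Dz},
\qquad
r_k:=p^{(\tz-\tau_A^k)/2}.
\]
Then $e\ge0$ on $\Lambda$ and $e(\ls)=0$. Also $e(\bz)\le1$, because
$\Delta(\bz)=\Dz$ and $\Delta(\ls)\ge0$.

\paragraph{The inequality}
By \eqref{G1} and \eqref{G4} there is a constant $c>0$ such that, for all large
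$p$, all $k$ and all $\bl,\bn\in\Lambda$ with $\bl-\bn\in\cone$,
\begin{equation}\label{eq:key}
c\,\frac{(\lambda_k-\nu_k)^2}{r_k^2}
\ \le\ \frac{(\bl-\bn)\tp\bA(\bl-\bn)}{2\Dz}
\ =\ e(\bl)+e(\bn)-2e\Big(\frac{\bl+\bn}{2}\Big)
\ \le\ e(\bl)+e(\bn).
\end{equation}
The first step is \eqref{G4} at $\ba=(\bl-\bn)/(\lambda_k-\nu_k)$, and is
trivial if $\lambda_k=\nu_k$. The second is the parallelogram law for the
quadratic \eqref{eq:ese}. The third holds because the midpoint lies in
$\Lambda$. The choice $\bn=\bz$ is always allowed and gives
\begin{equation}\label{eq:size}
c\,\lambda_k^2\le r_k^2\,\big(1+e(\bl)\big)\qquad\text{for all }\bl\in\Lambda.
\end{equation}

\paragraph{Parts (ii) and (i)}
Subtract \eqref{eq:ese} from \eqref{eq:hese}. Bound $\lambda_k\lambda_l$ by
\eqref{eq:size} in the quadratic terms, and $\lambda_k$ by $1$ in the linear
terms. For all $\bl\in\Lambda$ this gives
\begin{equation}\label{eq:err}
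\frac{|\hD(\bl)-\Delta(\bl)|}{\Dz}\le\eps\,\big(1+e(\bl)\big),
\qquad
\eps:=\sum_{k,l}\frac{r_kr_l|\widehat A_{kl}-A_{kl}|}{c\,\Dz}
+2\sum_k\frac{|\hat b_k-b_k|}{\Dz},
\end{equation}
and $\eps=o(1)$ by \eqref{G1} and \eqref{G3}. Using $\hD(\hl)\le\hD(\ls)$, and
then \eqref{eq:err} at $\hl$ and at $\ls$, we get
\begin{equation}\label{eq:basic}
e(\hl)\ \le\ e(\hl)+\frac{\hD(\ls)-\hD(\hl)}{\Dz}\ \le\ \eps\,\big(2+e(\hl)\big).
\end{equation}
Thus $e(\hl)\le4\eps$ whenever $\eps\le1/2$, which proves (ii). Now
\eqref{eq:size} at $\ls$ and at $\hl$ is (i).

\paragraph{Part (iii)}
If $\cone=\R^K$, then \eqref{eq:key} applies to every pair in $\Lambda$. It
shows that any two minimizers of $\Delta$ coincide, and that
$c\,(\hat\lambda_k-\lambda_k^\star)^2\le r_k^2\,e(\hl)=o(r_k^2)$, which is
\eqref{eq:sharp}. Finally, Cauchy--Schwarz in \eqref{eq:Ab} gives
$b_k^2\le A_{kk}\Dz$, so $r_k=\mathcal O(1)$ by \eqref{G1} and \eqref{G2}. This
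proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ese} (ESE of the data-driven estimator)}
\label{app:cor}

\begin{proof}
We keep the notation above, and now have $\E\eps=o(1)$. Put
$\hat e:=(\hD(\ls)-\hD(\hl))/\Dz$ and $\beta:=2\sum_k|b_k|/\Dz$. By \eqref{G1}
and \eqref{G2}, $\beta=\mathcal O(1)$.

We claim that $\hat e\le(2+\beta)\eps$ for every realization. If $\eps\le1$,
then \eqref{eq:basic} gives $\hat e\le2\eps$. If $\eps>1$, we use
$\hD(\ls)\le(1+\eps)\Dz$, which follows from \eqref{eq:err}, together with
\[
\hD(\hl)\ \ge\ \Dz-2\sum_k|\hat b_k|\ \ge\ (1-\beta-\eps)\Dz,
\]
which holds because the Gram matrix $\hA$ is positive semidefinite. These give
$\hat e\le2\eps+\beta\le(2+\beta)\eps$.

By the definition of $\hA$, the parallelogram law for $\hD$ and the minimality
of $\hl$,
\begin{align*}
\big\|\mts(\hl)-\mts(\ls)\big\|^2
&=(\hl-\ls)\tp\hA(\hl-\ls)\\
&=2\hD(\hl)+2\hD(\ls)-4\hD\Big(\frac{\hl+\ls}{2}\Big)\ \le\ 2\,\hat e\,\Dz .
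\end{align*}
By the claim, the right side has expectation $o(\Dz)$. The triangle inequality
in $L^2$ therefore yields
\[
\Big(\E\big\|\mts(\hl)-\bth\big\|^2\Big)^{1/2}
=\Delta(\ls)^{1/2}+o\big((\Dz)^{1/2}\big).
\]
Squaring and using $\Delta(\ls)\le\Dz$ finishes the proof.
\end{proof}

\end{document}
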